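# The Method of Feasible Directions with a Finite Memory

Claude

*Autonomous unpublished manuscript*

This note concerns the feasible direction method of Blum and Oettli [1] for programs with infinitely many constraints. Their direction problem contains every constraint whose slack is at most a fixed α > 0, so it is itself semi-infinite as a rule. We ask whether one may put α = 0 and remember instead the constraints which were binding at the last m iterates.

With exact line search on the initial feasible segment, we find that any unbounded memory prevents jamming. No constant m does so, even for linear problems in five variables. The main result measures the failure. For smooth constraints in Hilbert space, linearized and quadratically regularized, the worst stationarity residual at a cluster point has the exact order **1/log m**, when problems of all dimensions are admitted. If the memory is erased every m steps, the residual is O(1/m). Thus discarding constraints one iterate at a time requires exponentially more memory than discarding them all at once.

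Jamming is classical [2], [4]. The known remedies use nearly binding constraints [1], [2], all constraints [3], constraints met repeatedly [2], or constraints selected by their multipliers and by the line search [5], [6]. We know of no earlier residual estimate for a rule that discards by age alone. The compactness argument for Theorem 1 is that of cutting plane methods [7], and the argument for Theorem 2(b) is essentially Wolfe's [8]. The logarithm in Theorems 2(a) and 3 arises from the discrete Hilbert transform, as it does for the triangular projection [9].

Consider the problem

$$\min\{F(x)\mid x\in S\},\qquad S=\{x\in C\mid f(t,x)\le 0\ \ \forall t\in T\}.\tag{P}$$

Here C is compact and convex in a normed space, and T is a compact metric space. The functions F, f and their approximations Φ(x,ξ), φ(t,x,ξ), defined for x ∈ S and ξ ∈ C, are jointly continuous. We impose at every x ∈ S the conditions which [1] imposes at limit points: the approximations are convex in ξ, and they differ from F(ξ) and f(t,ξ) by o(|ξ−x|), uniformly in t. The directional derivatives then exist and satisfy

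$$F'(x;\xi-x)\le\Phi(x,\xi)-F(x),\qquad f'(t,x;\xi-x)\le\varphi(t,x,\xi)-f(t,x).\tag{1}$$

Let B(x) = {t | f(t,x) = 0}, and define the *residual*

$$\tau(x)=\min_{\xi\in C}\max\{\Phi(x,\xi)-F(x),\ \varphi(t,x,\xi):t\in B(x)\}\le0 .$$

A point x is stationary in the sense of [1] exactly when τ(x) = 0.

The iteration uses integers $m_k\ge1$, tolerances $\theta_k\ge 0$ tending to zero, and a starting point $x^0\in S$. Put

$$T^k=\bigcup_{k-m_k<j\le k,\ j\ge 0}B(x^j),\qquad H^k(\xi)=\max\{\Phi(x^k,\xi)-F(x^k),\ \varphi(t,x^k,\xi):t\in T^k\},$$

and choose $\xi^k\in C$ with $H^k(\xi^k)\le\min_CH^k+\theta_k$. Let $[x^k,y^k]$ be the longest initial part of $[x^k,\xi^k]$ contained in S, and let $x^{k+1}$ minimize F on $[x^k,y^k]$. For convex constraints this is the exact line search of [1].

**Lemma 1:** Let $\hat x$ be a cluster point with $\tau(\hat x)<0$. Then $x^k\to\hat x$, and for some κ > 0 and all large k we have $H^k(\xi^k)\le-2\kappa$. Moreover, for all large k there are $t_{k+1}\in B(x^{k+1})$ and $\tilde x^k\in[x^k,x^{k+1})$ such that

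$$f'(t_{k+1},\tilde x^k;\xi^k-\tilde x^k)\ge0.\tag{2}$$

Proof: Let ξ attain $\tau(\hat x)$. Then $\varphi(t,\hat x,\xi)<0$ on an open neighbourhood of $B(\hat x)$, and outside it $f(t,\hat x)$ is bounded away from zero. By convexity, a point of $(\hat x,\xi]$ close to $\hat x$ makes $\Phi(\hat x,\cdot)-F(\hat x)$ and all $\varphi(t,\hat x,\cdot)$, t ∈ T, negative.

By uniform continuity there are therefore κ, r > 0 such that, whenever k is large and $|x^k-\hat x|\le r$,

$$H^k(\xi^k)\le-2\kappa,\qquad \Phi(x,\xi^k)-F(x)\le-\kappa\quad\text{for } x\in S,\ |x-\hat x|\le2r .$$

For such k, (1) shows that $F(x^k+s(\xi^k-x^k))$ decreases in s at a rate of at least κ, as long as the argument stays in S and within 2r of $\hat x$.

Let Δ be the diameter of C. If $|y^k-x^k|\ge r$, the step lowers F by at least κr/Δ. This is impossible for large k, since $F(x^k)\downarrow F(\hat x)$. Hence $x^{k+1}=y^k=x^k+s_k(\xi^k-x^k)$, with

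$$F(x^k)-F(x^{k+1})\ge\kappa s_k\ge\kappa|x^{k+1}-x^k|/\Delta .$$

So the quantity $|x^k-\hat x|+\Delta(F(x^k)-F(\hat x))/\kappa$ no longer increases once it is below r at a large index. A subsequence of it tends to zero. Thus $x^k\to\hat x$ and $s_k\to0$.

For large k we have $s_k<1$. Then $B(x^{k+1})$ contains some $t_{k+1}$, for otherwise $[x^k,y^k]$ could be prolonged.

Also $s_k>0$. Indeed $B(x^k)\subset T^k$, so $\varphi(t,x^k,\xi^k)\le-\kappa$ on an open neighbourhood of $B(x^k)$. There $f(t,x^k+s(\xi^k-x^k))\le-\kappa s+o(s)$ uniformly, while the other constraints have a uniformly positive slack at $x^k$.

Since $f(t_{k+1},x^k)\le0=f(t_{k+1},x^{k+1})$, the right derivative of this constraint cannot be negative throughout $[x^k,x^{k+1})$. This gives (2). q.e.d.

**Theorem 1:** If $m_{k+1}\le m_k+1$ for all k and $\sup m_k=\infty$, then every cluster point is stationary.

Proof: Suppose $\hat x$ is a nonstationary cluster point. By Lemma 1 and (1),

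$$\varphi(t_{i+1},\tilde x^i,\xi^i)\ge f(t_{i+1},\tilde x^i)\to0 .$$

Hence, for large i and l with $t_{i+1}\in T^l$,

$$\varphi(t_{i+1},\hat x,\xi^i)\ge-\kappa/2,\qquad\varphi(t_{i+1},\hat x,\xi^l)\le-\kappa .$$

By uniform continuity $|\xi^i-\xi^l|\ge\delta$ for a fixed δ > 0. Given N, there are arbitrarily large k with $m_k\ge N$. As $l-m_l$ is nondecreasing, $t_{i+1}\in T^l$ whenever $k-N\le i<l\le k$. So C contains N+1 points at mutual distances at least δ, for every N. This contradicts compactness. q.e.d.

We turn to bounded memory, under the following additional assumptions. The space is a Hilbert space. The gradient ∇f(t,x) with respect to x exists, is jointly continuous, and satisfies |∇f| ≤ L. For some μ > 0,

$$\begin{gathered}\varphi(t,x,\xi)=f(t,x)+\langle\nabla f(t,x),\xi-x\rangle+\tfrac\mu2|\xi-x|^2,\\ \Phi(x,\xi)-\tfrac\mu2|\xi-x|^2\ \text{ is convex in }\xi .\end{gathered}\tag{3}$$

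Such regularized direction problems go back to Pironneau and Polak [10]. We assume neither convexity of (P) nor differentiability of F.

**Theorem 2:** Under these assumptions let m ≥ 4, and let $\hat x$ be a cluster point.

(a) If $m_k=m$ for all k, then $|\tau(\hat x)|\le 200\,L^2/(\mu\ln m)$.

(b) If $m_k=1+(k\bmod m)$, then $|\tau(\hat x)|\le 3L^2/(\mu m)$.

Proof: Rescale the norm and the function values so that L = μ = 1. We may assume $\tau=\tau(\hat x)<0$. Then Lemma 1 applies, and we consider only large k.

We first freeze the direction problems at $\hat x$. For $d\in C-\hat x$ put

$$\Psi(d)=\Phi(\hat x,\hat x+d)-F(\hat x)-\tfrac12|d|^2,\qquad a(t)=\nabla f(t,\hat x),$$
$$\hat H^k(d)=\max\{\Psi(d),\ \langle a(t),d\rangle:t\in T^k\}+\tfrac12|d|^2 .$$

Let $d_k$ be the minimizer, $v_k$ the minimum, and $\sigma_k=v_k-\frac12|d_k|^2$. Since $\hat H^k(0)=0$ and $T^k\neq\emptyset$,

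$$|d_k|\le2,\qquad-\tfrac12\le v_k\le0,\qquad\sigma_k\le v_k .$$

The memory is bounded and $x^k\to\hat x$, so $T^k$ eventually lies in every neighbourhood of $B(\hat x)$. Therefore $\limsup v_k\le\tau$, and $H^k(\hat x+d)-\hat H^k(d)\to0$ uniformly in d. Strong convexity gives $\xi^k-\hat x-d_k\to0$.

Now (2) yields $\langle a(t_{k+1}),d_k\rangle\ge-o(1)$, whereas $\langle a(t_{k+1}),d_{k+1}\rangle\le\sigma_{k+1}$. Consequently

$$|d_{k+1}-d_k|+o(1)\ \ge\ |\sigma_{k+1}|\ \ge\ |v_{k+1}|\ \ge\ |\tau|-o(1).\tag{4}$$

In case (b), $T^k\subset T^{k+1}$ unless m divides k+1. For these k, strong convexity and (4) give $v_{k+1}\ge v_k+\frac12v_{k+1}^2-o(1)$. Hence

$$1/|v_{k+1}|\ge1/|v_k|+\tfrac25-o(1).$$

Summing over a cycle gives $1/|\tau|\ge2+\frac25(m-1)\ge m/3$, which proves (b).

In case (a) the values $v_k$ need not be monotone. We split the memory into a newer and an older half. Let $Q_k^+$ and $Q_k^-$ be the closed convex hulls of the vectors a(t), $t\in B(x^j)$, for

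$$k-\lfloor m/2\rfloor<j\le k\qquad\text{and}\qquad k-m<j\le k-\lfloor m/2\rfloor$$

respectively. These sets are nonempty and compact. We apply the minimax theorem for continuous convex-concave functions on compact convex sets. It provides weights $\lambda_k^0,\lambda_k^\pm\ge0$ with sum 1, and vectors $a_k^\pm\in Q_k^\pm$, such that

$$\lambda_k^0\Psi(d)+\langle\lambda_k^+a_k^++\lambda_k^-a_k^-,d\rangle+\tfrac12|d|^2$$

has minimum $v_k$ on $C-\hat x$, attained at $d_k$. Put $e_k^\pm(l)=\lambda_k^\pm(\sigma_l-\langle a_k^\pm,d_l\rangle)$. Evaluating this strongly convex function at $d_l$ and using $\Psi(d_l)\le\sigma_l$, we get

$$\tfrac12|d_l-d_k|^2\le v_l-v_k-e_k^+(l)-e_k^-(l).\tag{5}$$

Let $1\le h\le m/2$. The newer half is still remembered at step k+h, and the older half was already remembered at step k−h. Hence $e_k^+(k+h)\ge0$ and $e_k^-(k-h)\ge0$. Add (5) for l = k ± h, and enlarge the right side by reversing the signs of these two terms. The result is

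$$\begin{aligned}\tfrac12|d_{k+h}-d_k|^2+\tfrac12|d_{k-h}-d_k|^2\le{}& v_{k+h}+v_{k-h}-2v_k\\&+(\lambda_k^+-\lambda_k^-)(\sigma_{k+h}-\sigma_{k-h})\\&-\langle\lambda_k^+a_k^+-\lambda_k^-a_k^-,\ d_{k+h}-d_{k-h}\rangle .\end{aligned}\tag{6}$$

The coefficients in the last two lines have norm at most 1 and do not depend on h.

Let Lim be a Banach limit, that is, a positive, shift-invariant linear extension of the limit to bounded sequences. For a bounded scalar or vector sequence w define

$$\|w\|^2=\operatorname{Lim}|w_k|^2,\qquad(K_Nw)_k=\sum_{h=1}^N\frac{w_{k+h}-w_{k-h}}h .$$

Put also

$$D(h)=\operatorname{Lim}|d_{k+h}-d_k|^2\le16,\qquad E_i=\sum_{h=1}^{2^i}\frac{D(h)}h,\qquad J=\lfloor\log_2m\rfloor .$$

By (4), $D(1)\ge\|\sigma\|^2\ge\tau^2>0$.

Let $N=2^i$ with $1\le i\le J-1$. Divide (6) by h, sum over h ≤ N, and apply Lim. The terms in v cancel, leaving

$$E_i\le\|K_N\sigma\|+\|K_Nd\| .\tag{7}$$

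We estimate both terms by means of $M=\frac1N\sum_{N<h\le2N}D(h)$. The sequence $h\mapsto\operatorname{Lim}\langle w_{k+h},w_k\rangle$ is even and positive definite. By Herglotz's theorem it equals $\int\cos h\omega\,d\nu_w$ for a positive measure $\nu_w$ on [0,π]. Thus

$$\|K_Nw\|^2=4\int\Big(\sum_{h=1}^N\frac{\sin h\omega}h\Big)^2d\nu_w,\qquad D(h)=2\int(1-\cos h\omega)\,d\nu_d .$$

The sine sum is bounded in modulus by Nω, and also by 2 (see [11]).

Pairing consecutive indices in $D(1)\le2D(h)+2D(h+1)$ gives $D(1)\le4M$. Therefore

$$\|K_N\sigma\|\le4\|\sigma\|\le8\sqrt M .$$

For the second term of (7), let $A(\omega)=\frac1N\sum_{N<h\le2N}(1-\cos h\omega)$. If $N\omega\le\pi/2$, then $A(\omega)\ge N^2\omega^2/5$. Otherwise

$$1-A(\omega)\le\Big|\frac{\sin(N\omega/2)}{N\sin(\omega/2)}\Big|=\prod_{j=0}^{i-1}|\cos(2^{j-1}\omega)|\le\cos\frac\pi8<\frac{13}{14},$$

because one of the angles lies in (π/8, π/2]. In both cases the square of the sine sum is at most 56A(ω). Hence $\|K_Nd\|^2\le112M$.

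Now (7) gives $E_i\le19\sqrt M\le76$. On the other hand $E_{i+1}-E_i\ge M/2$, so

$$E_{i+1}-E_i\ge D(1)/8,\qquad E_{i+1}-E_i\ge E_i^2/722\qquad(1\le i\le J-1).$$

The first inequality and $E_1\ge D(1)$ give $E_i\ge iD(1)/8$. The second gives

$$1/E_i-1/E_{i+1}\ge1/(722+E_i)\ge1/800,$$

and so $E_i\le800/(J-i)$. With $i=\lfloor J/2\rfloor$ we have $i(J-i)\ge3J^2/16$, whence

$$|\tau|\le\sqrt{D(1)}\le\sqrt{\frac{6400}{i(J-i)}}\le\frac{185}J\le\frac{200}{\ln m}.\qquad\text{q.e.d.}$$

To show that the order in (a) is attained we need a sequence of vectors in which the oldest and the newest remembered members almost cancel. Fix m ≥ 4 and put q = m−1. Divide the integers into *blocks* of length m, with k belonging to block β(k) = ⌊k/m⌋.

**Lemma 2:** Let $p_\nu\ge0$ (ν odd, 0 < ν < q) have sum 1, and suppose that

$$G(l):=\sum_\nu p_\nu\sin(\pi\nu l/q)\ge\eta>0\qquad(0<l<q).$$

Put ε = η/4. In a Euclidean space Z, whose dimension is twice the number of positive $p_\nu$, there are unit vectors $z_k$ (k ∈ ℤ) such that $g_k=(z_k+z_{k-q})/2$ has the following properties. If k is last in its block, then $g_k=0$. Otherwise

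$$|g_k|=\varepsilon,\qquad\langle g_k,z_j\rangle\ge\varepsilon^2\ \ (k-q\le j\le k),\qquad\langle g_k,z_{k+1}\rangle\le\varepsilon^2-0.9\,\varepsilon G(1).$$

Proof: We use complex coordinates, with the real part of the Hermitian product as scalar product. Let ψ = arcsin ε. Since ε ≤ 1/4, we have cos ψ > 0.9. Put

$$u_k=(\sqrt{p_\nu}\,e^{\mathrm i\pi\nu k/q})_\nu,\qquad z_k=e^{-2\mathrm i\psi\beta(k)}u_k .$$

Then $u_{k-q}=-u_k$. If k is last in its block, then k−q lies in the same block, and $g_k=0$.

Otherwise k−q lies in the preceding block, and $g_k=-\mathrm i\varepsilon e^{\mathrm i\psi}z_k$. With $R(l)=\sum p_\nu\cos(\pi\nu l/q)$ we obtain

$$\langle g_k,z_j\rangle=\varepsilon G(k-j)\cos\psi\pm\varepsilon^2R(k-j),$$

where the plus sign applies in the block of k and the minus sign in the preceding block. For j = k and j = k−q this equals ε². For intermediate j it is at least $4\varepsilon^2\cos\psi-\varepsilon^2\ge\varepsilon^2$. For j = k+1 use G(−1) = −G(1) and |R| ≤ 1. q.e.d.

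**Theorem 3:** For every m ≥ 4 there is a problem (P) in at most m+2 variables with the following properties. The set C is a ball, F and all f(t,·) are affine, |∇f| ≤ 2, and Slater's condition holds. With the approximations

$$\Phi(x,\xi)=F(\xi)+\tfrac12|\xi-x|^2,\qquad\varphi(t,x,\xi)=f(t,\xi)+\tfrac12|\xi-x|^2,$$

there is a run with $m_k=m$, and with $\theta_k=0$ for k ≥ m−1, which converges to a point $\hat x$ satisfying

$$|\tau(\hat x)|\ge\frac1{640\ln m}.$$

The same statement holds in five variables with the bound $1/(10m^2)$.

Proof: Take weights as in Lemma 2, to be specified at the end. Define γ > 0 by $\gamma^2=\varepsilon G(1)$, so that $4\varepsilon^2\le\gamma^2\le\frac14$. In $\mathbb R^3\times Z$ put

$$c=(0,-1,\gamma,0),\qquad F(x)=-\langle c,x\rangle,\qquad\bar a_k=((-1)^{\beta(k)},1,0,z_k),$$

and let C be the ball of radius 2 about the origin.

*Limiting directions.* Let $\bar d_k$ minimize

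$$\max\{-\langle c,d\rangle,\ -\langle\bar a_j,d\rangle:k-q\le j\le k\}+\tfrac12|d|^2 .\tag{8}$$

It is the unique point d of the convex hull of c and these $\bar a_j$ whose scalar product with each of them is at least |d|².

Suppose k is not last in its block. The hull contains $b=(\bar a_k+\bar a_{k-q})/2=(0,1,0,g_k)$. The shortest vector in [c,b] is

$$d=(1-\lambda)c+\lambda b,\qquad\lambda=\frac{2+\gamma^2}{4+\gamma^2+\varepsilon^2}\in[\tfrac12,1).$$

It satisfies $\langle c,d\rangle=|d|^2$ and

$$\langle\bar a_j,d\rangle=|d|^2+\lambda(\langle g_k,z_j\rangle-\varepsilon^2).$$

By Lemma 2, $d=\bar d_k$. Its norm is positive and independent of k, and $|d|^2\le|b+c|^2/4\le5\gamma^2/16$. Lemma 2 therefore also gives

$$\langle\bar a_{k+1},\bar d_k\rangle\le5\gamma^2/16-0.45\gamma^2<-\gamma^2/8.\tag{9}$$

Suppose next that k is last in block β. The same argument with $b=((-1)^\beta,1,0,0)$ gives

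$$\bar d_k=\big((-1)^\beta(2+\gamma^2),\ \gamma^2-1,\ 3\gamma,\ 0\big)\big/(5+\gamma^2).\tag{10}$$

*Iterates and constraints.* We construct these together. Write $X_\beta=x^{\beta m}$, let $\zeta_\beta$ be its third coordinate, and put

$$W_\beta(x)=(-1)^\beta x_1+x_2-\tfrac12x_3^2 .$$

To an iterate $x^k$ of block β we attach the constraint

$$f_k(x)=-\langle a_k,x-x^k\rangle\le0,\qquad a_k=((-1)^\beta,1,-\zeta_\beta,z_k).$$

For k < m−1 put $d^k=\bar d_k$. For k ≥ m−1 let $d^k$ minimize

$$\max\{-\langle c,d\rangle,\ f_j(x^k+d):k-q\le j\le k\}+\tfrac12|d|^2 .\tag{11}$$

We set $\xi^k=x^k+d^k$ and $x^{k+1}=x^k+s_kd^k$, with step lengths chosen below.

Suppose the iterates so far lie in the ball of radius r < 1 about the origin. Then $|a_j|\le2$. The functions (8) and (11) are strongly convex, have their minimizers in |d| ≤ 2, and differ there by O(r). Thus $|d^k-\bar d_k|=O(\sqrt r)$, uniformly in k. By (9) and (10) we can fix κ > 0 and r ≤ γ/40 so that the following hold.

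(i) Always $|d^k|\le1$ and $\langle c,d^k\rangle>0$.

(ii) If k is not last in its block, then $\langle a_{k+1},d^k\rangle\le-\kappa$, and $\langle a_j,d^k\rangle>0$ for all j ≤ k in that block.

(iii) If k is last in block β, the third coordinate of $d^k$ is at least γ/2. Throughout the ball of radius r, the derivatives of $W_\beta$ and $W_{\beta+1}$ along $d^k$ lie in [0.1, 0.3] and [−1, −0.5] respectively.

Begin with $X_0=(-h_0/2,h_0/2,0,0)$, where $h_0=r/12$. Suppose inductively that

$$W_\beta(X_\beta)=0,\qquad W_{\beta+1}(X_\beta)=h_\beta>0,$$

and put $\delta_\beta=\gamma^2h_\beta^2/1000$. Choose the first m−1 step lengths of the block positive and growing so quickly that

$$\kappa s_k>2\sum_{\beta m\le l<k}s_l .\tag{12}$$

Scale them by a common factor so that their sum is at most $\delta_\beta$. These steps change $W_\beta$ and $W_{\beta+1}$ by at most $h_\beta/100$.

Let the last step of the block end at the first zero of $W_{\beta+1}$. By (iii) its length parameter lies in $[0.99h_\beta,\,2.02h_\beta]$. Since $W_{\beta+2}=W_\beta$, we obtain

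$$0<h_{\beta+1}\le0.7h_\beta,\qquad\zeta_{\beta+1}-\zeta_\beta\ge\gamma h_\beta/4.\tag{13}$$

The path travelled in the block has length less than $3h_\beta$. So the construction stays within $h_0+3\sum h_\beta\le11h_0<r$ of the origin, and all $s_k<1$.

We impose one more smallness condition. As the common factor tends to zero, so do the slacks in the last problem (11) of the block. Its minimizer then tends to the shortest vector in the convex hull of c and the $a_j$ of the block. That vector has zero Z-component, because these $a_j$ agree in their first three coordinates and 0 is a convex combination of their $z_j$. We may therefore require that the Z-component of $X_{\beta+1}-X_\beta$ have norm at most $\delta_\beta$.

*Feasibility.* We claim that $f_j(x^k)<0$ whenever j ≠ k. If j and k lie in one block, this follows from (ii) for k > j, and from (ii) and (12) for k < j.

Now let j lie in block β and k in block β′ ≠ β. With w the Z-component of $X_{\beta'}-X_\beta$, we have

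$$\langle a_j,X_{\beta'}-X_\beta\rangle=W_\beta(X_{\beta'})+\tfrac12(\zeta_{\beta'}-\zeta_\beta)^2+\langle z_j,w\rangle ,$$

and $W_\beta(X_{\beta'})\ge0$. Put i = min(β,β′). By (13), $|w|\le\sum_{l\ge i}\delta_l\le2\delta_i$. Replacing $X_\beta,X_{\beta'}$ by $x^j,x^k$ costs at most $4\delta_i$. Hence

$$-f_j(x^k)\ge\gamma^2h_i^2/32-6\delta_i\ge\gamma^2h_{\beta'}^2/50,\tag{14}$$

which proves the claim.

Let T be the closure of the bounded set of pairs $(a_k,\langle a_k,x^k\rangle)$, and put $f((a,b),x)=b-\langle a,x\rangle$. The last bound in (14) does not depend on j. Thus every $x^k$ is feasible, and $B(x^k)$ consists of the k-th constraint alone.

It follows that (11) is $H^k(x^k+d)$, so $\xi^k\in C$ solves the direction problem exactly for k ≥ m−1. For smaller k we choose $\theta_k$ large enough to admit $\xi^k$. The objective decreases along $d^k$, the set S is convex, and $f_{k+1}$ becomes positive beyond $x^{k+1}$. So the line search returns $x^{k+1}$. We have constructed a run of the method, and it converges to a point $\hat x$.

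*The residual.* Take $d=(0,\gamma^2/4,\gamma/2,0)$. Then

$$\langle c,d\rangle=\gamma^2/4,\qquad\langle a,d\rangle\ge\gamma^2/4-\gamma^2/80\ \ \forall(a,b)\in T,\qquad\tfrac12|d|^2\le\gamma^2/8+\gamma^2/128 .$$

Hence $\hat x+d$ is a Slater point, and

$$|\tau(\hat x)|\ge\gamma^2/10=\eta\,G(1)/40.\tag{15}$$

*The weights.* With $p_1=1$ there are five variables, and we may take $\eta=G(1)=\sin(\pi/q)\ge2/q$. Then (15) gives $|\tau(\hat x)|\ge1/(10m^2)$.

For the logarithmic bound we use two discrete sine expansions. They are valid for 0 < l < q, with sums over the odd ν in (0,q):

$$1=\sum_\nu\frac2q\cot\frac{\pi\nu}{2q}\,\sin\frac{\pi\nu l}q,\qquad\mathbf 1_{\{1,q-1\}}(l)=\sum_\nu\frac4q\sin\frac{\pi\nu}q\,\sin\frac{\pi\nu l}q .$$

All coefficients are positive. In the first expansion their sum is at most $\frac4\pi\sum_\nu1/\nu\le2\ln m$, and in the second it is at most 2. Normalize each family to have sum 1, and let $p_\nu$ be the average of the two. Then we may take $\eta=1/(4\ln m)$, while $G(1)\ge\frac14$. The number of variables is $3+2\lfloor q/2\rfloor\le m+2$, and (15) gives $|\tau(\hat x)|\ge1/(640\ln m)$. q.e.d.

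The first m−1 inexact directions serve only to fill the memory, and within the class (3) they can be avoided. For k < m−1 add to Φ(x,ξ) the term

$$K\chi_k(x)\operatorname{dist}(\xi-x,\mathbb R\bar d_k)^2,$$

where $\chi_k\ge0$ is continuous, equals 1 at $x^k$, and vanishes at the other iterates. With zero slacks, the minimizer of the k-th direction problem on the line $\mathbb R\bar d_k$ is $\bar d_k$. For large K and small r the exact direction is therefore close enough to $\bar d_k$ for (i) and (ii) to hold, and the construction goes through. So the order in Theorem 2(a) is attained even when all $\theta_k$ vanish.

The dimension in the logarithmic example has to grow with m. In the proof of Theorem 2(a), the argument for (4) gives $|d_l-d_i|\ge|\tau|-o(1)$ whenever 0 < l−i ≤ m. In n variables, with L = μ = 1, a comparison of volumes then yields $m+1\le(1+4/|\tau|)^n$. For fixed n ≥ 5 the worst residual thus lies between the orders $m^{-2}$ and $m^{-1/n}$. We have not determined its exact order in fixed dimension, and we have not optimized the constants.

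[1] E. Blum, W. Oettli: An extension of the method of feasible directions.

[2] G. Zoutendijk: Methods of Feasible Directions. Elsevier, Amsterdam, 1960.

[3] D.M. Topkis, A.F. Veinott: On the convergence of some feasible direction algorithms for nonlinear programming. SIAM J. Control 5 (1967), 268–279.

[4] P. Wolfe: On the convergence of gradient methods under constraint. IBM J. Res. Develop. 16 (1972), 407–411.

[5] E.R. Panier, A.L. Tits: A globally convergent algorithm with adaptively refined discretization for semi-infinite optimization problems arising in engineering design. IEEE Trans. Automat. Control 34 (1989), 903–908.

[6] J.L. Zhou, A.L. Tits: An SQP algorithm for finely discretized continuous minimax problems and other minimax problems with many objective functions. SIAM J. Optim. 6 (1996), 461–487.

[7] J.E. Kelley: The cutting-plane method for solving convex programs. J. Soc. Indust. Appl. Math. 8 (1960), 703–712.

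[8] P. Wolfe: A method of conjugate subgradients for minimizing nondifferentiable functions. Math. Programming Study 3 (1975), 145–173.

[9] S. Kwapień, A. Pełczyński: The main triangle projection in matrix spaces and its applications. Studia Math. 34 (1970), 43–68.

[10] O. Pironneau, E. Polak: On the rate of convergence of certain methods of centers. Math. Programming 2 (1972), 230–257.

[11] T.H. Gronwall: Über die Gibbssche Erscheinung und die trigonometrischen Summen sin x + ½ sin 2x + … + (1/n) sin nx. Math. Ann. 72 (1912), 228–243.
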